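\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\F{\mathbb F}\def\E{\mathbb E}
\def\sX{\mathsf X}\def\sA{\mathsf A}\def\sC{\mathsf C}\def\sE{\mathsf E}\def\sO{\mathsf O}
\def\ba{\boldsymbol a}\def\bA{\boldsymbol{\mathsf A}}\def\bpi{\boldsymbol\pi}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}

\title{General-Sum Markov Games with Degenerate Noise: A Sharp Controllability Condition for Approximate Stationary Perfect Equilibria}
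\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard existence theorems for approximate stationary Nash equilibria in discounted general-sum Markov games on continuous spaces require a dominated or setwise continuous transition kernel. Both properties typically fail when noise drives only some of the state coordinates. We study the dynamics $x_{t+1}=Ax_t+b(\ba_t)+G(h(x_t,\ba_t)+w_t)$ on $\R^n$, where $G\ne0$ and $w_t$ has a density, with continuous $b,h$, compact action spaces and bounded continuous costs. For fixed $(A,G)$, all such games have stationary $\eps$-equilibria valid at all initial states, for every $\eps>0$, if and only if $\rank[\lambda I-A,\;G]=n$ for every complex $\lambda\neq0$. Sufficiency is proved through explicit finite models and also covers nonlinear triangular drifts. We then show that smoothing over several steps cannot replace this structure. There is a weakly continuous two-player game, with compact state space and finite actions, whose two-step kernel is one fixed probability measure and which, for some $\eps>0$, has no stationary $\eps$-equilibrium for any initial state.
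\end{abstract}

\section{Introduction}

Discounted Markov games with finitely many states and actions have stationary equilibria. This is due to Shapley \cite{Sha53} in the zero-sum case and to Fink \cite{Fin64} in general. On uncountable state spaces the general-sum statement is false. Levy \cite{Lev13} gave a game with deterministic transitions that has no stationary $\eps$-equilibrium valid at all initial states, and Levy and McLennan \cite{LeMc15} showed that exact stationary equilibria can fail even when the transitions have densities.

The main positive results assume that the kernel is \emph{dominated}, meaning that all transition laws have densities with respect to one measure. With norm continuity in the actions, domination gives stationary equilibria with public signals \cite{NoRa92}, equilibria that recall the previous state \cite{JaNo16} and, under further structure, exact stationary equilibria \cite{Dug12,HeSu17}.

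For approximate equilibria, Whitt \cite{Whi80} showed how to transfer equilibria from an aggregated game under total variation conditions. Nowak \cite{Now85} obtained stationary $\eps$-equilibria for dominated kernels, and Nowak and Altman \cite{NoAl02} allowed unbounded costs. The closest work to ours is that of Saldi, Arslan and Y\"uksel \cite{SAY}. They adapt the finite models of \cite{SYL17} to general-sum games under setwise continuity, and they observe that weak continuity, although enough for zero-sum games and teams, is not enough in general. Their models have since been used for learning in games with Gaussian transition densities \cite{MaRo26}.

Many control systems lie between these two continuity conditions. If a random force acts on the velocity of a particle, the next position is a deterministic function of the present state. Autoregressions of order two or more and systems with delay behave in the same way. Such a kernel is weakly continuous, but its transition laws are carried by a continuum of parallel subspaces, so it is neither setwise continuous nor dominated. Under the Kalman rank condition, however, the noise reaches every coordinate after a few steps. We ask whether this delayed regularity is enough. It is enough for linear systems, for which we find the exact condition, and it is not enough for general kernels.

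Several of our tools are borrowed. The transfer of equilibria in Section~\ref{sec:disc} follows \cite{Whi80}, and Lemma~\ref{lem:pure} is a purification in the spirit of \cite{DWW51}. The last step of the necessity proof is the measurability obstruction of \cite{Lev13}; see also \cite{Hel14}. Using small games to compute functions, as in Lemma~\ref{lem:gadget}, is standard \cite{DGP09}. Lemma~\ref{lem:map} is an explicit instance of a phenomenon found by Lin and Sternfeld \cite{LiSt85}, and Lemma~\ref{lem:est} uses the random queries of linearity and long code testing \cite{BLR93,Has01}.

\smallskip
{\bf Contributions of the Paper.}
(i) For triangular drifts with degenerate additive noise, compact actions and bounded continuous costs (Assumption~\ref{as}), we construct finite models all of whose stationary equilibria are $\eps$-equilibria on a given compact set of initial states. A limit of these gives a stationary $\eps$-equilibrium for all initial states (Theorem~\ref{thm:exist}). The shape of the cells matters: square grids can fail however fine they are (Example~\ref{ex}).
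(ii) For drifts that are linear in the state outside the noise directions, stationary $\eps$-equilibria valid at all initial states are guaranteed exactly when every eigenvalue that the noise cannot control is zero (Theorem~\ref{thm:rank}). The counterexamples choose the drift in the noise directions. Their costs are continuous, and Lipschitz if some uncontrollable eigenvalue has modulus greater than one.
(iii) For general weakly continuous kernels, setwise continuity cannot be postponed even by one step. Stationary $\eps$-equilibria can fail at every single initial state although the two-step kernel depends on neither the state nor the actions (Theorem~\ref{thm:two}).

\smallskip
{\bf Notation.}
We write $|\cdot|$ for the maximum norm on Euclidean spaces and for the modulus on $\mathbb C$, and $[u]_B$ for the truncation of $u\in\R$ to $[-B,B]$. Bounded continuous functions form the space $C_b$, and $\|\mu-\nu\|_{TV}=\sup_{|g|\le1}|\int g\,d\mu-\int g\,d\nu|$. For a kernel $p$ we put $pg(x,\ba)=\int g(y)\,p(dy|x,\ba)$. A function of actions evaluated at mixed actions means its expectation.

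\section{Nonzero Sum Stochastic Games}

A game consists of a Borel state space $\sX$, compact metric action spaces $\sA^1,\dots,\sA^N$, bounded Borel costs $c^i(x,\ba)$, a transition kernel $p(\cdot|x,\ba)$ and a discount factor $\beta\in(0,1)$. We give $\bA=\prod_i\sA^i$ the maximum metric $d_{\bA}$. Policies may be randomized and may depend on the whole history. A policy is \emph{stationary} if it uses one stochastic kernel from $\sX$ to $\sA^i$ at all times. Player $i$ minimizes
\[
J^i(\bpi,x)=\E^{\bpi}_x\sum_{t\ge0}\beta^tc^i(x_t,\ba_t).
\]

\begin{definition}[Nash equilibrium]
A joint policy $\bpi$ is an \emph{$\eps$-equilibrium for $x$} if $J^i(\bpi,x)\le J^i(\bpi^{-i},\tilde\pi^i,x)+\eps$ for every player $i$ and every policy $\tilde\pi^i$. A stationary joint policy with this property for every $x$ is a \emph{stationary perfect $\eps$-equilibrium}.
\end{definition}

Suppose that a stationary $\bpi$ is an $\eps$-equilibrium for $x$. Deviations at time $0$ alone show that $\bpi(x)$ is an $\eps$-equilibrium of the \emph{one-shot game at $x$}, whose costs are
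\begin{equation}\label{eq:oneshot}
c^i(x,\ba)+\beta\int J^i(\bpi,y)\,p(dy|x,\ba).
\end{equation}
The expected costs of $\bpi(x)$ in this game are $J^i(\bpi,x)$.

A \emph{finite model} is given by a finite Borel partition $\{S_s\}$ of $\sX$, a probability measure $\nu_s$ on each cell, and finite action sets $\sA^i_s\subset\sA^i$. As in \cite{SAY}, its costs and transition probabilities are $\int c^i(x,\ba)\,\nu_s(dx)$ and $\int p(S_{s'}|x,\ba)\,\nu_s(dx)$. By Fink's theorem \cite{Fin64}, it has a stationary joint policy that is an exact equilibrium for every initial cell. We call such a policy a \emph{model equilibrium}, and regard it as a policy on $\sX$ that is constant on cells.

\section{Quantization under Degenerate Noise}\label{sec:quant}

In this section and the next we work under the following conditions.

\begin{assumption}\label{as}
\begin{itemize}
\item[(a)] $\sX=\R^n$, the action spaces are compact, and $c^i\in C_b(\sX\times\bA)$.
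\item[(b)] The state evolves by $x_{t+1}=f(x_t,\ba_t)+G(h(x_t,\ba_t)+w_t)$. Here $f$ and $h$ are continuous, $G$ is a nonzero $n\times r$ matrix, and the $w_t$ are i.i.d.\ with a density on $\R^r$.
\item[(c)] For each $j$, the coordinate $f_j(x,\ba)$ depends only on $(x_{j+1},\dots,x_n,\ba)$.
\end{itemize}
\end{assumption}

The matrix $G$ may have rank one, and the actions may enter coordinates that receive no noise. Since translation is continuous in $L^1$,
\[
\omega(u):=\sup_{|e|\le u}\|\mathrm{law}(w+e)-\mathrm{law}(w)\|_{TV}\longrightarrow0\qquad(u\to0).
\]

The values of a model equilibrium may oscillate from one cell to the next. We therefore want a partition in which two states of the same cell give nearly the same law to the next cell. We obtain it by quantizing $x_{j+1}$ much more finely than $x_j$ and then using the noise to blur the cell boundaries.

\subsection{Two Fundamental Lemmas}

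\begin{lemma}\label{lem:fuzzy}
Let Assumption~\ref{as} hold and let $\eta\in(0,1)$. There are a continuous partition of unity $\{\varphi_s\}$ on $\R^n$, a locally finite family of compact sets $\{U_s\}$, and numbers $\rho_s>0$ with the following properties. The set $U_s$ contains the $\rho_s$-neighborhood of $\supp\varphi_s$. If $x,\tilde x\in U_s$ and $d_{\bA}(\ba,\tilde\ba)\le\rho_s$, then
\[
\max_i|c^i(x,\ba)-c^i(\tilde x,\tilde\ba)|\le\eta,\qquad
\sum_{s'}|p\varphi_{s'}(x,\ba)-p\varphi_{s'}(\tilde x,\tilde\ba)|\le7\eta .
\]
\end{lemma}

\begin{proof}
For $\delta\in(0,\infty)^n$ and $k\in\Z^n$, let $\Lambda^\delta_k(x)=\prod_j(1-|x_j/\delta_j-k_j|)^+$. These functions sum to one over $k$, and
\begin{equation}\label{eq:tent}
\sum_k|\Lambda^\delta_k(y+\Delta)-\Lambda^\delta_k(y)|\le2\sum_j|\Delta_j|/\delta_j .
\end{equation}
Put $F=f+Gh$ and choose $R$ with $P(|Gw|>R)\le\eta$. For $q\in\Z^n$ let $B_q=\{x:|x-q|\le2\}$. Let $D_q$ be the finite nonempty set of points of $\Z^n$ within distance $R+1$ of $F(B_q\times\bA)$.

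We choose numbers $1\ge\delta_1(q)\ge\dots\ge\delta_{n+1}(q)>0$, fixing $\delta_j(q)$ for all $q$ before passing to $j+1$. First take $\delta_1(q)$ so small that
\begin{equation}\label{eq:d1}
\max_i|c^i(x,\ba)-c^i(\tilde x,\tilde\ba)|\le\eta,\qquad
\omega\big(|h(x,\ba)-h(\tilde x,\tilde\ba)|\big)\le\eta
\end{equation}
whenever $x,\tilde x\in B_q$, $|x-\tilde x|\le4\delta_1(q)$ and $d_{\bA}(\ba,\tilde\ba)\le\delta_1(q)$. Then, by (c) and uniform continuity, take $\delta_{j+1}(q)$ so small that
\begin{equation}\label{eq:dj}
|f_j(x,\ba)-f_j(\tilde x,\tilde\ba)|\le\frac\eta n\min_{q'\in D_q}\delta_j(q')
\end{equation}
whenever $x,\tilde x\in B_q$, $|x_l-\tilde x_l|\le4\delta_{j+1}(q)$ for all $l>j$, and $d_{\bA}(\ba,\tilde\ba)\le\delta_{j+1}(q)$.

Write $\delta(q)=(\delta_1(q),\dots,\delta_n(q))$ and $\mathbf 1=(1,\dots,1)$. For $s=(q,k)$ set
\[
\varphi_s=\Lambda^{\mathbf 1}_q\Lambda^{\delta(q)}_k,\quad
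U_s=\{x\in B_q:|x_j-k_j\delta_j(q)|\le2\delta_j(q)\ \text{for all } j\},\quad
\rho_s=\delta_{n+1}(q),
\]
and discard the indices with $\varphi_s\equiv0$. Finitely many indices remain for each $q$. All claims except the last inequality are now clear.

Let $x,\tilde x\in U_s$ and $d_{\bA}(\ba,\tilde\ba)\le\rho_s$, so that \eqref{eq:d1} and \eqref{eq:dj} apply. Put $\Delta=f(\tilde x,\tilde\ba)-f(x,\ba)$ and $Y=F(x,\ba)+Gw$. If $|Gw|\le R$, every $q'$ with $\Lambda^{\mathbf 1}_{q'}(Y)>0$ lies in $D_q$. On this event \eqref{eq:tent} and \eqref{eq:dj} give
\[
\sum_{s'}|\varphi_{s'}(Y+\Delta)-\varphi_{s'}(Y)|
\le2\sum_j|\Delta_j|+2\sum_{q'}\Lambda^{\mathbf 1}_{q'}(Y)\sum_j\frac{|\Delta_j|}{\delta_j(q')}\le4\eta .
\]
The left side never exceeds $2$, so its expectation is at most $6\eta$. The law of $Y$ is $p(\cdot|x,\ba)$. By \eqref{eq:d1}, the law of $Y+\Delta=f(\tilde x,\tilde\ba)+G(h(x,\ba)+w)$ is within $\eta$ of $p(\cdot|\tilde x,\tilde\ba)$ in total variation. This gives the bound $7\eta$.
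\end{proof}

We next replace the partition of unity by a partition into sets.

\begin{lemma}\label{lem:pure}
In the setting of Lemma~\ref{lem:fuzzy}, there is a Borel partition $\{S_s\}$ of $\R^n$ with $S_s\subset U_s$ and
$\sum_s|p(S_s|x,\ba)-p\varphi_s(x,\ba)|\le6\eta$ for all $(x,\ba)$.
\end{lemma}

\begin{proof}
Fix $e\in\R^r$ with $|e|=1$ and $g:=Ge\ne0$, and $L>0$ with $\omega(L)\le\eta$. Take linear coordinates in which $g$ is the last basis vector. Divide each half-open unit cube of these coordinates into equal slabs in the last coordinate. This partitions $\R^n$ into segments $\{y+tg:0\le t<l\}$. A cube meets finitely many of the supports. We may therefore make its slabs so thin that $l\le\eta L$ and every segment meeting $\supp\varphi_s$ lies in $U_s$.

Cut each segment into consecutive pieces of lengths $\int_0^l\varphi_s(y+tg)\,dt$, in a fixed order of the indices $s$. Let $S_s$ be the union of the pieces with index $s$. The lengths are continuous in $y$, so $S_s$ is Borel, and $S_s\subset U_s$.

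Let $\psi=\sum_su_s(1_{S_s}-\varphi_s)$ with $|u_s|\le1$. Then $|\psi|\le2$, and $\psi$ has integral zero on every segment. Hence $|L^{-1}\int_0^L\psi(y+tg)\,dt|\le4\eta$ for every $y$, since only the two incomplete segments at the ends contribute. For $0\le t\le L$, replacing $w$ by $w+te$ changes $\E\psi(y+Gw)$ by at most $2\omega(L)$. Averaging over $t$ gives $|\E\psi(y+Gw)|\le6\eta$ for every $y$, which is the claim.
\end{proof}

\section{Discounted Cost}\label{sec:disc}

\subsubsection*{Existence of Approximate Stationary Nash Equilibria}

\begin{theorem}\label{thm:exist}
Let Assumption~\ref{as} hold and let $\eps>0$.
\begin{itemize}
\item[(a)] For every compact $K\subset\R^n$ there are a finite partition and finite action sets such that, for any measures $\nu_s$, every model equilibrium is an $\eps$-equilibrium for every $x\in K$.
\item[(b)] The game has a stationary perfect $\eps$-equilibrium.
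\end{itemize}
\end{theorem}

\begin{proof}
Let $M=\max_i\sup|c^i|/(1-\beta)$ and $\eta'=(1+19M)\eta$, with $\eta$ so small that $4\eta'\le(1-\beta)\eps$. Take the partition of Lemma~\ref{lem:pure}, and let $\sA^i_s$ be a finite $\rho_s$-net in $\sA^i$. Given a ball $K'$, retain the finitely many cells that meet $K'$. Merge the others into one cell with arbitrary finite action sets.

Let $\bpi$ be a model equilibrium, and let $W^i$ be the value of player $i$ in the model, viewed as a function on $\sX$. It is constant on each $S_s$, and $|W^i|\le M$. By Lemmas~\ref{lem:fuzzy} and~\ref{lem:pure}, the function $Q^i=c^i+\beta pW^i$ satisfies
\[
|Q^i(x,\ba)-Q^i(\tilde x,\tilde\ba)|\le\eta'\qquad\text{if } x,\tilde x\in S_s,\ d_{\bA}(\ba,\tilde\ba)\le\rho_s .
\]
Average $\tilde x$ over $\nu_s$, round a deviating action to the net, and use the optimality equations of the model. For every $x$ in a retained cell this yields
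\begin{equation}\label{eq:res}
Q^i(x,\bpi(x))\le W^i(x)+\eta',\qquad
Q^i(x,\bpi^{-i}(x),a^i)\ge W^i(x)-\eta'\quad(a^i\in\sA^i).
\end{equation}
On the merged cell the same inequalities hold with $2M$ in place of $\eta'$. Summing them with discounting along trajectories, we get for any deviation $\tilde\pi^i$
\begin{equation}\label{eq:gap}
J^i(\bpi,x)-J^i(\bpi^{-i},\tilde\pi^i,x)\le\frac{2\eta'}{1-\beta}
+4M\sup_{\bpi'}\sum_{t\ge0}\beta^tP^{\bpi'}_x(x_t\notin K').
\end{equation}
The drift $f+Gh$ is bounded on bounded sets. Hence, for each $t$, the laws of $x_t$ over all policies and all $x\in K$ form a tight family. For $K'$ large the last term is at most $\eps/2$, which proves (a).

For (b), let $K'$ increase to $\R^n$ along a sequence, keeping the nets $\sA_s^i$ fixed. A diagonal argument gives a subsequence along which the model equilibria and their values converge on every cell. By bounded convergence, the limits satisfy \eqref{eq:res} at every $x$. Thus \eqref{eq:gap} holds for the limit policy without its last term.
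\end{proof}

The models of \cite{SAY} use the nearest neighbor cells of an arbitrary fine net. Under degenerate noise, small diameter alone does not give part (a).

\begin{example}\label{ex}
Let $x=(y,v)\in\R^2$, $a^1,a^2\in\{-1,1\}$, and
\[
y_{t+1}=y_t+v_t,\qquad v_{t+1}=a^1_t+w_t,\qquad c^1=a^2\tanh v,\qquad c^2=0,
\]
with standard normal $w_t$. Assumption~\ref{as} holds in the coordinates $(y,y+v)$. Quantize by the squares $\delta(k+[0,1)^2)$, $k\in\Z^2$, with $1/\delta$ an integer. The policy $u(y)=(-1)^{\lfloor y/\delta\rfloor}$ of player 2 is constant on squares. Together with a best reply of player 1 in the quantized game, it forms an equilibrium of that game.

Against $u$, the true expected cost of player 1 at time $t+1$ is $\kappa\,\E[a^1_tu(y_t+v_t)]$, where $\kappa=\E\tanh(1+w)>0$. A true best reply attains $-\kappa$ for every $t$. But $u(y+v)$ takes each sign on half of every square. Moreover, under any policy the state at time $2$ has density at least $\gamma$ on $[0,1]^2$, where $\gamma>0$ depends only on the initial state. A policy constant on squares therefore errs at time $2$ with probability at least $\gamma/2$, and loses at least $\beta^3\kappa\gamma$ for every $\delta$. Merging the squares outside a large box changes this loss by an arbitrarily small amount.
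\end{example}

\section{Linear Dynamics and the Rank Condition}\label{sec:rank}

Fix an $n\times n$ matrix $A$, a nonzero $n\times r$ matrix $G$, a noise density on $\R^r$, and $\beta\in(0,1)$. An \emph{$(A,G)$-game} is a game on $\R^n$ with compact action spaces, costs in $C_b(\R^n\times\bA)$ and dynamics
\[
x_{t+1}=Ax_t+b(\ba_t)+G\big(h(x_t,\ba_t)+w_t\big),\qquad b,h\text{ continuous}.
\]

\begin{theorem}\label{thm:rank}
The following are equivalent.
\begin{itemize}
\item[(a)] $\rank[\lambda I-A,\;G]=n$ for every complex $\lambda\ne0$.
\item[(b)] Every $(A,G)$-game has a stationary perfect $\eps$-equilibrium for every $\eps>0$.
\item[(c)] The same holds for every two-player $(A,G)$-game with finite action spaces and Lipschitz $h$.
\end{itemize}
\end{theorem}

Condition (a) follows from the Kalman condition $\rank[G,AG,\dots,A^{n-1}G]=n$. We use the following standard facts \cite{Hau70,Won67}. The controllable subspace $\sC=\sum_{k\ge0}A^k\range G$ is $A$-invariant, and it is unchanged when $A$ is replaced by $A_K=A+GK$. One can choose $K$ so that $A_K$ is nilpotent on $\sC$, and we fix such a $K$. The eigenvalues of the map induced by $A_K$ on $\R^n/\sC$ are exactly the $\lambda$ with $\rank[\lambda I-A,\;G]<n$. Thus (a) holds if and only if $A_K$ is nilpotent.

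\subsection{Auxiliary Results}

The first lemma describes a one-shot game in which player 2 is led to announce a vector $D$. In our applications $D$ consists of differences of continuation costs of player 1.

\begin{lemma}\label{lem:gadget}
Fix an integer $m\ge1$, numbers $B,\kappa,\eta>0$ and a modulus of continuity. There are a finite set $\Gamma\subset[-B,B]$ and $\eps_0>0$ with the following property. Let $\Phi:[-B,B]^m\to[-1,1]$ have that modulus and let $D\in\R^m$. Let player 1 choose $a\in\{0,1\}^m$ and player 2 choose $d\in\Gamma^m$, with respective costs
\begin{equation}\label{eq:gadget}
\Phi(d)+\kappa\sum_ja_j(D_j-d_j),\qquad c^2(a,d)=\sum_j\big(d_j-B(1-2a_j)\big)^2 .
\end{equation}
Then in every mixed $\eps_0$-equilibrium, the expected cost of player 1 is within $\eta$ of
\[
\Phi([D_1]_B,\dots,[D_m]_B)+\kappa\sum_j\min(0,D_j+B).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $\gamma$-net and put $\zeta=\gamma+\sqrt{\eps_0}$. Fix $j$, and let $q=P(a_j=1)$ and $d^*=B(1-2q)$. Up to a constant, the $j$th term of the cost of player 2 has expectation $\E(d_j-d^*)^2$. Hence $\E|d_j-d^*|\le\zeta$. Deviations of player 1 in coordinate $j$ then give
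\[
q(D_j-d^*)^++(1-q)(d^*-D_j)^+\le\zeta+\eps_0/\kappa .
\]
Let $e=|d^*-[D_j]_B|$. If $d^*<[D_j]_B$, then $q\ge e/2B$ and $D_j-d^*\ge e$. If $d^*>[D_j]_B$, then $1-q\ge e/2B$ and $d^*-D_j\ge e$. In both cases $e^2\le2B(\zeta+\eps_0/\kappa)$. So $\E|d_j-[D_j]_B|\to0$ uniformly in $D$ as $\gamma,\eps_0\to0$.

The expected cost of player 1 is within $\eps_0$ of the best reply cost $\E\Phi(d)+\kappa\sum_j\min(0,D_j-\E d_j)$. Since $\min(0,D_j-[D_j]_B)=\min(0,D_j+B)$, the claim follows.
\end{proof}

The second lemma shows that a nonzero mode can hold an infinite sequence of bits, and that finitely many inputs can erase these bits one at a time.

\begin{lemma}\label{lem:merge}
Let $\F$ be $\R$ or $\mathbb C$, and let $0\ne\lambda\in\F$. There exist a finite set $\sO\subset\F$, integers $0=t_0<t_1<\cdots$ and, for each $t\ge0$, disjoint compact sets $Z_t^0,Z_t^1\subset\F$, inputs $o_t^0,o_t^1\in\sO$ and a continuous map $z_t:\{0,1\}^{\mathbb N_0}\to\F$ with the following property. If $t_k\le t<t_{k+1}$, then $z_t(\sigma)$ depends only on $\sigma_k,\sigma_{k+1},\dots$, and
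\[
z_t(\sigma)\in Z_t^{\sigma_k},\qquad z_{t+1}(\sigma)=\lambda z_t(\sigma)+o_t^{\sigma_k}.
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ outside the countable field $\mathbb K=\mathbb Q(\mathrm i,\lambda)$. Let $\sO_0\subset\F\cap\mathbb Q(\mathrm i)$ be a finite $|\lambda|$-net of $\{z\in\F:|z|\le2\}$ containing $0$, and put $\sO=\sO_0\cup(\sO_0+\theta)$. A word $o=(o_1,\dots,o_l)$ of inputs steers $z$ to $\lambda^l(z+S(o))$, where $S(o)=\sum_j\lambda^{-j}o_j$.

Given $e_1,\dots,e_l\in\{0,1\}$, start from $u_l=0$ and choose $o_j\in\sO_0+\theta e_j$ for $j=l,\dots,1$ so that $u_{j-1}=\lambda^{-1}(u_j+o_j)$ has modulus at most one. Then $S(o)=u_0$ lies in the unit disc and in $\mathbb K+\theta\sum_je_j\lambda^{-j}$. The sums $\sum_je_j\lambda^{-j}$ take infinitely many values in $\mathbb K$: use single terms if $\lambda$ is not a root of unity, and terms with $\lambda^{-j}=1$ if it is. So $S$ takes infinitely many values in the unit disc. Hence there are words $o,\tilde o$ for which $\Delta=S(o)-S(\tilde o)$ is nonzero and as small as we wish. After padding with zeros to equal length, they steer any two points $y$ and $y+\Delta$ to the same point. We cut both words at the first time the two paths meet.

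Now concatenate such pairs, with gaps $\Delta_0,\Delta_1,\dots$. The $k$th pair occupies the times $t_k\le t<t_{k+1}$ and defines the inputs $o_t^0,o_t^1$. Its paths $y_t^0\ne y_t^1$ start from $y$ and $y+\Delta_k$, where $y$ is the common endpoint of the previous pair ($y=0$ for $k=0$). Choose each $\Delta_j$ so small that $|\lambda^{t-t_j}\Delta_j|\le2^{-j-2}|y_t^0-y_t^1|$ for all $t<t_j$. Set
\[
z_t(\sigma)=y_t^{\sigma_k}+\sum_{j>k}\sigma_j\lambda^{t-t_j}\Delta_j\qquad(t_k\le t<t_{k+1}),
\]
and let $Z_t^e$ be the closed disc about $y_t^e$ of radius $|y_t^0-y_t^1|/4$. These have the stated properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

If (a) holds, choose a basis in which $A_K$ is strictly upper triangular. Assumption~\ref{as} then holds with $f=A_Kx+b(\ba)$ and with $h-Kx$ in place of $h$, so Theorem~\ref{thm:exist} gives (b). Clearly (b) implies (c). Suppose now that (a) fails, so that $A_K$ has an eigenvalue $\lambda\ne0$. We construct a game that violates (c). Below, $\eta>0$ is small, and the constants in $O(\eta)$ depend only on $n$ and $\beta$.

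\emph{Step 1: the dynamics.} There is an $A_K$-invariant line or plane $\sE$, which we identify with $\F=\R$ or $\mathbb C$ so that $A_K$ acts on it as multiplication by $\lambda$. Since $A_K$ is nilpotent on $\sC$, we have $\sC\cap\sE=\{0\}$. For $x\in\sC\oplus\sE$, write $z(x)$ for the component in $\sE$. Apply Lemma~\ref{lem:merge} in $\sE$.

We have $\sC=\range G+A_K\sC$ and $A_K\sC\ne\sC$. So there are $g\in\range G$ and a linear functional $\ell$ on $\R^n$ with $\ell(g)=1$ and $\ell=0$ on $A_K\sC\oplus\sE$. We use $\ell$ as a clock. Choose $R>0$ with $P(|\ell(Gw)|>R/3)\le\eta$, and put
\[
X_t=\{x\in\sC\oplus\sE:|\ell(x)-Rt|\le R/3\},\qquad t\ge-1 .
\]
Let $H:\R\to\R$ be Lipschitz, with $H(u)=-R$ for $|u+R|\le R/3$ and $H(u)=R(t+1)$ for $|u-Rt|\le R/3$, $t\ge0$. Player 1 chooses $(a,o)\in\{0,1\}\times\sO$, and the next state is
\[
x'=A_Kx+o+\big(aH(\ell(x))-(1-a)R\big)g+Gw .
\]
This has the required form, with Lipschitz $h$. On $\sC\oplus\sE$ we have $z(x')=\lambda z(x)+o$. On the event $|\ell(Gw)|\le R/3$, a state in $X_{-1}$ stays in $X_{-1}$. On the same event, a state in $X_t$ with $t\ge0$ moves to $X_{t+1}$ if $a=1$ and to $X_{-1}$ if $a=0$.

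\emph{Step 2: the costs.} For $t\ge0$ and $e\in\{0,1\}$ define
\[
(s_t^e,\tau_t^e)=\begin{cases}
(1,(-1)^e/3)&\text{if } t=t_{k+1}-1\text{ with $k$ even},\\
((-1)^e,0)&\text{if } t=t_{k+1}-1\text{ with $k$ odd},\\
(1,0)&\text{otherwise}.
\end{cases}
\]
The sets $X_t^e=\{x\in X_t:z(x)\in Z_t^e\}$, together with $X_{-1}$, form a locally finite family of disjoint closed sets. By Tietze's theorem there are continuous functions $\chi,\psi_o:\R^n\to[0,1]$ $(o\in\sO)$ and $s,\tau:\R^n\to[-1,1]$ with the following values. On $X_{-1}$ we have $\chi=\psi_o=0$. On $X_t^e$ we have $\chi=1$, $(s,\tau)=(s_t^e,\tau_t^e)$ and $\psi_o=1_{\{o\ne o_t^e\}}$. Subtracting $\min_o\psi_o$, we may assume that this minimum vanishes everywhere.

Take $\Gamma$ and $\eps_0\le\eta$ from Lemma~\ref{lem:gadget}, with $m=1$, $B=2$, $\kappa=\beta$ and Lipschitz constant $3$. Player 2 chooses $d\in\Gamma$ and pays $c^2(a,d)$. With $M=1+3/(1-\beta)$, player 1 pays
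\[
c^1=\chi(x)\big(\Phi(x,d)-\beta ad\big)+2M\psi_o(x),\qquad \Phi(x,d)=\big[3(s(x)d+\tau(x))\big]_1 .
\]
Suppose that $\bpi$ is a stationary perfect $\eps_0$-equilibrium, and let $V=J^1(\bpi,\cdot)$. Player 1 can always avoid the penalty $\psi_o$, so $|V|\le M$. Since $c^1=0$ on $X_{-1}$, we have $\sup_{X_{-1}}|V|\le\beta(\sup_{X_{-1}}|V|+\eta M)$. Hence $V=O(\eta)$ on $X_{-1}$.

\emph{Step 3: a recursion for $V$.} Let $X_t(\sigma)=\{x\in X_t:z(x)=z_t(\sigma)\}$. Take $x\in X_t(\sigma)$ with $t_k\le t<t_{k+1}$. Let $V_a(x)$ be the expectation of $V(x')$ under the action $(a,o_t^{\sigma_k})$. Then $V_0(x)=O(\eta)$.

In the one-shot game \eqref{eq:oneshot} at $x$, replace the input of player 1 by $o_t^{\sigma_k}$. Because of the penalty $2M$, this does not raise the cost of player 1, and it lowers that cost by at most $\eps_0$. It leaves the incentives of player 2 unchanged, since $d$ does not affect the transition. Up to terms that affect no incentives, we thus obtain an $\eps_0$-equilibrium of \eqref{eq:gadget} with $D=V_1(x)-V_0(x)$. Lemma~\ref{lem:gadget} gives
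\[
V(x)=\Phi(x,[D]_2)+\beta\min(0,D+2)+O(\eta).
\]
Let $v_*$ be the infimum of $V$ over all the sets $X_t(\sigma)$. Then $D\ge v_*-O(\eta)$, so $v_*\ge-1+\beta\min(0,v_*+2)-O(\eta)$. For small $\eta$ this forces $v_*\ge-1-O(\eta)$, and hence $D\ge-2$. Also $\Phi(x,[D]_2)=\Phi(x,D)$ on $X_t(\sigma)$. Therefore
\begin{equation}\label{eq:rec}
V(x)=\big[3(s_t^{\sigma_k}V_1(x)+\tau_t^{\sigma_k})\big]_1+O(\eta),\qquad x\in X_t(\sigma).
\end{equation}

\emph{Step 4: removing the noisy coordinates.} Let $\Omega_j$ be the supremum of $|V(x)-V(\tilde x)|$ over pairs that lie in a common set $X_t(\sigma)$ and satisfy $A_K^j(x-\tilde x)=0$. Under the action $(1,o_t^{\sigma_k})$ and the same noise, the successors of such a pair differ by $A_K(x-\tilde x)$. Both lie in $X_{t+1}(\sigma)$ with probability at least $1-\eta$. So \eqref{eq:rec} gives $\Omega_{j+1}\le3\Omega_j+O(\eta)$. As $\Omega_0=0$, we get $\Omega_n=O(\eta)$. Any two points of $X_t(\sigma)$ differ by an element of $\sC$, on which $A_K^n=0$. Thus $V$ varies by $O(\eta)$ on $X_t(\sigma)$.

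Put $v_t(\sigma)=V(Rt\,g+z_t(\sigma))$. For $t_k\le t<t_{k+1}$ this is a Borel function of $\sigma_k,\sigma_{k+1},\dots$. If $\eta$ is small enough,
\begin{equation}\label{eq:bits}
\big|v_t-[3(s_t^{\sigma_k}v_{t+1}+\tau_t^{\sigma_k})]_1\big|\le1/3 .
\end{equation}

\emph{Step 5: the contradiction.} Let the $\sigma_k$ be independent fair bits, and call $v_t$ \emph{saturated} if $|v_t|\ge2/3$. By \eqref{eq:bits}, if $v_{t+1}$ is saturated, then $v_t$ is saturated and has the sign of $s_t^{\sigma_k}v_{t+1}$. So the probabilities $q_t=P(|v_t|<2/3)$ satisfy $q_t\le q_{t+1}$.

If $t=t_{k+1}-1$ with $k$ even, then $v_{t+1}$ does not depend on $\sigma_k$. At least one of the two values of $\sigma_k$ makes $|v_{t+1}+\tau_t^{\sigma_k}|\ge1/3$, and so saturates $v_t$. Thus $q_t\le q_{t+1}/2$ for infinitely many $t$, and every $q_t$ is zero. It follows that, almost surely and for every $k$,
\[
\operatorname{sign}v_0=\operatorname{sign}v_{t_{k+1}}\prod_{j\le k,\ j\text{ odd}}(-1)^{\sigma_j}.
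\]
Flipping any one odd-numbered bit therefore reverses $\operatorname{sign}v_0$ almost surely. Hence $\operatorname{sign}v_0$ is orthogonal to every function of finitely many bits, and so vanishes almost surely. This contradicts $q_0=0$ and completes the proof. \qed

\begin{remark}
If some uncontrollable eigenvalue has $|\lambda|>1$, the costs can be taken Lipschitz. Choose $l$ with $|\lambda|^l\ge5$. In Lemma~\ref{lem:merge}, use $\Delta_k=1$ and the words $(0,\dots,0)$ and $(0,\dots,0,-\lambda^l)$ of length $l$ in every block. The series in the definition of $z_t$ is still at most $|y_t^0-y_t^1|/4$ in modulus. The sets $X_{-1}$ and $X_t^e$ are now uniformly separated, so Lipschitz extensions are available in Step 2.
\end{remark}

\section{Kernels That Are Regular after Two Steps}\label{sec:two}

Under the Kalman condition, the kernel of a linear Gaussian system becomes continuous in total variation after $n$ steps. One might expect this to be the reason that equilibria exist. The next result shows that no hypothesis of this kind is sufficient in general. It applies to equilibria for a single initial state, which is the notion used in \cite{SAY}.

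\begin{theorem}\label{thm:two}
For every $\beta\in(0,1)$ there is a two-player game with a compact metric state space, finite action spaces, continuous costs and a weakly continuous kernel such that:
\begin{itemize}
\item[(a)] for one probability measure $\nu$, $\int p(\cdot|y,\ba')\,p(dy|x,\ba)=\nu$ for all $x,\ba,\ba'$;
\item[(b)] for some $\eps>0$, no stationary joint policy is an $\eps$-equilibrium for any initial state.
\end{itemize}
\end{theorem}

The idea is that a player compares the continuation costs of several actions. The successor under each action is uniformly distributed, but successors under different actions are correlated. These correlations let the game act on the Fourier coefficients of its own value function, through a map that has no approximate fixed points.

\subsection{Auxiliary Results}

Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2(\mathbb N_0)$. Define linear maps by $S_+e_n=e_{n+1}$ and $S_-e_n=e_{(n-1)^+}$. For $\xi\in\ell^2$ put $r(\xi)=\sup_n(\xi_n+\xi_{n+1})$. If $r(\xi)\ge0.68$, then $\sum_n(\xi_n-\frac13)^+>0.01$, and we let $\bar\xi$ be the probability vector proportional to $((\xi_n-\frac13)^+)_n$.

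Let $\alpha_0,\dots,\alpha_3$ be the piecewise linear partition of unity on $\R$ with nodes $0.68$, $0.70$, $0.72$, $0.74$, extended as constants beyond the end nodes. Define
\[
T(\xi)=\alpha_0e_0+\alpha_1S_-\bar\xi+\alpha_2\bar\xi+\alpha_3S_+\bar\xi,\qquad\alpha_j=\alpha_j(r(\xi)).
\]
Thus $T(\xi)=e_0$ if $r(\xi)\le0.68$, and $T(\xi)$ is always a finitely supported probability vector.

\begin{lemma}\label{lem:map}
$\|T(\xi)-\xi\|_\infty>0.004$ for every $\xi\in\ell^2$.
\end{lemma}

\begin{proof}
Suppose that $q=T(\xi)$ is within $0.004$ of $\xi$. Writing $r=r(\xi)$, we have $|r(q)-r|\le0.008$. If $r\le0.68$, then $q=e_0$ and $r(q)=1$, which is impossible. So $\xi_n+\xi_{n+1}>0.68$ for some $n$. Every other coordinate satisfies $\xi_k\le1-q_n-q_{n+1}+0.004\le0.332<\frac13$. Hence $\bar\xi$ is supported on $\{n,n+1\}$.

If $r\le0.70$, then $q$ is a convex combination of $e_0$ and $S_-\bar\xi$. Let $k=\max\supp\bar\xi$. If $k=0$, then again $q=e_0$. If $k>0$, then $q_k=0$ while $\xi_k>\frac13$. Both are impossible.

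If $0.70\le r\le0.74$, then $q=(1-s)\bar\xi+sS_\pm\bar\xi$ for some $s\in[0,1]$. Either $q$ lives on two adjacent indices, or it lives on three consecutive indices and its two outer masses have product $s(1-s)\bar\xi_n\bar\xi_{n+1}\le\frac1{16}$. In both cases $r(q)\ge0.75>r+0.008$.

If $r\ge0.74$, then $q=S_+\bar\xi$. For $k=\min\supp\bar\xi$ we get $q_k=0$ and $\xi_k>\frac13$, a final contradiction.
\end{proof}

Let $\Omega=\{-1,1\}^{\mathbb N_0}$, with coordinatewise multiplication and the uniform product measure $\mu$. Let $\mathcal V$ be the set of Borel functions $v:\Omega\to[-3,3]$ with mean zero. For finite $S\subset\mathbb N_0$ put $y_S=\prod_{n\in S}y_n$ and $\hat v(S)=\int v\,y_S\,d\mu$. Let $\xi(v)=(\hat v(\{n\}))_n$, so that $\|\xi(v)\|_2\le3$.

A \emph{query} is a continuous map $\phi:\Omega\times\Omega^k\to\Omega$ such that $\phi(y,\cdot)$ carries $\mu^k$ to $\mu$ for every $y$. Call a bounded function $\Psi:\mathcal V\times\Omega\to\R$ \emph{estimable} if, for every $\eta>0$, there are $k$, queries $\phi_1,\dots,\phi_m$ and a continuous $\Phi:\Omega^{1+k}\times[-3,3]^m\to\R$ such that
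\begin{equation}\label{eq:est}
\int\big|\Phi\big(y,u,v(\phi_1(y,u)),\dots,v(\phi_m(y,u))\big)-\Psi(v,y)\big|\,\mu^k(du)\le\eta
\quad\text{for all } v,y .
\end{equation}

\begin{lemma}\label{lem:est}
The function $\Psi(v,y)=\sum_nT(\xi(v))_n\,y_n$ is estimable.
\end{lemma}

\begin{proof}
Estimable functions are closed under uniform limits and under substituting a continuous function of $y$ for $y$. They are also closed under applying a continuous function to finitely many of them; for this, truncate the estimators and use uniform continuity. Finally, the exact expectation over $u$ of any expression $\Phi(\cdots)$ as in \eqref{eq:est} is estimable, by averaging independent copies.

Write $\xi=\xi(v)$, and fix $l\ge2$ and $j_1,\dots,j_l\in\{0,1\}$. Let $u^1,\dots,u^{l-1}$ be independent with law $\mu$. Let $\zeta\in\Omega$ be independent of them, with i.i.d.\ coordinates of mean $\rho=2^{-s}$. Such a $\zeta$ is a continuous function of $s+1$ further samples from $\mu$. Put $u^l=u^1\cdots u^{l-1}\zeta y$. Let $\tilde u^i=u^i$ if $j_i=0$, and let $\tilde u^i$ be $u^i$ preceded by an independent fair sign if $j_i=1$. Each $\tilde u^i$ is a query. The convolution formula gives
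\[
\E\prod_{i=1}^lv(\tilde u^i)=\sum_S\rho^{|S|}y_S\prod_{i=1}^l\hat v(S+j_i).
\]
The term $S=\emptyset$ vanishes, and $\sum_S\prod_i|\hat v(S+j_i)|\le3^l$ by Parseval's identity. Dividing by $\rho$ and letting $\rho\to0$ shows that $\sum_ny_n\prod_i\xi_{n+j_i}$ is estimable.

Now let $g(s,t)=(s^2+t^2)\tilde g(s,t)$ with $\tilde g$ continuous. Approximate $\tilde g$ uniformly by polynomials on $[-3,3]^2$. Since $\sum_n(\xi_n^2+\xi_{n+1}^2)\le18$, it follows that $\sum_ng(\xi_n,\xi_{n+1})y_n$ is estimable. By substitution, $y_n$ may be replaced here by $y_{n+1}$, by $y_{(n-1)^+}$ or by $1$.

In particular, $r_l=\big(\sum_n((\xi_n+\xi_{n+1})^+)^l\big)^{1/l}$ is estimable for $l\ge3$. With $r=r(\xi)\in[0,6]$ we have $r\le r_l\le6(r/6)^{1-2/l}$. So $r_l\to r$ uniformly, and $r$ is estimable. Putting $g_n=(\xi_n-\frac13)^+$, we have
\[
\Psi=\alpha_0(r)y_0+\frac{\alpha_1(r)\sum_ng_ny_{(n-1)^+}+\alpha_2(r)\sum_ng_ny_n+\alpha_3(r)\sum_ng_ny_{n+1}}{\max(0.01,\sum_ng_n)} .
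\]
This is a continuous function of finitely many estimable functions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Let $\eta=1/2000$, and take $k,\phi_1,\dots,\phi_m,\Phi$ satisfying \eqref{eq:est} for the function $\Psi$ of Lemma~\ref{lem:est}. Since $|\Psi|\le1$, we may assume $|\Phi|\le1$. Let $\sX=\Omega\times\Omega^k$, with states $x=(y,u)$ and $\nu=\mu^{1+k}$. Put $\theta=1/(9m)$. Take $\Gamma$ and $\eps_0$ from Lemma~\ref{lem:gadget}, with $B=3$, $\kappa=\beta\theta$ and the modulus of continuity of $\Phi$. Player 1 chooses $a\in\{0,1\}^m$, and player 2 chooses $d\in\Gamma^m$ and pays $c^2(a,d)$. Set
\[
c^1(x,a,d)=\Phi(x,d)-\beta\theta\sum_ja_jd_j,\qquad
p(\cdot|x,a)=\nu+\theta\sum_ja_j\big(\delta_{\phi_j(x)}\otimes\mu^k-\nu\big).
\]
The costs are continuous, the kernel is weakly continuous, and $p\ge\frac89\nu$. After one step, $u$ has law $\mu^k$ and is independent of $y$. Every query then has law $\mu$, which proves (a).

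Suppose that a stationary $\bpi$ is an $\eps$-equilibrium for some state $x_0$. Let $\gamma^i(x)\ge0$ be the gain of player $i$ from a best reply at the initial state $x$. The actions are finite, so $\gamma^i$ is Borel and one stationary policy attains it at all $x$. Switching to that policy at time $1$ gains at least $\frac89\beta\int\gamma^i\,d\nu$ at $x_0$, so this quantity is at most $\eps$. Take $\eps=\beta\eps_0\eta/3$. By Markov's inequality, $\bpi$ is an $\eps_0$-equilibrium for all $x$ outside a set $Z$ with $\nu(Z)\le\eta$.

Let $V=J^1(\bpi,\cdot)$ and $\bar V=\int V\,d\nu$. From $|c^1|\le\frac43$ and $p\ge\frac89\nu$ we get $\sup V-\inf V\le\frac83+\frac19(\sup V-\inf V)$, so $\sup V-\inf V\le3$. Hence
\[
v(y)=\int V(y,u)\,\mu^k(du)-\bar V
\]
belongs to $\mathcal V$. The cost of player 1 in the one-shot game at $x$ is
\[
\beta\bar V+\Phi(x,d)+\beta\theta\sum_ja_j\big(D_j(x)-d_j\big),\qquad D_j(x)=v(\phi_j(x))\in[-3,3].
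\]
Player 2 does not affect the transition, so Lemma~\ref{lem:gadget} applies. It gives $|V(x)-\beta\bar V-\Phi(x,D(x))|\le\eta$ for $x\notin Z$. On $Z$ the same difference is at most $2+6m\theta\le3$. Together with \eqref{eq:est}, this yields
\[
\int\big|V(y,u)-\beta\bar V-\Psi(v,y)\big|\,d\nu\le5\eta .
\]
Integrating the expression inside the absolute value against $y_n$, we obtain $|\xi(v)_n-T(\xi(v))_n|\le5\eta<0.004$ for every $n$. This contradicts Lemma~\ref{lem:map} and proves (b). \qed

\section{Conclusion}

Finite model approximation of discounted general-sum games extends to triangular systems with degenerate noise, provided that the cells are adapted to the dynamics. For $(A,G)$-games, the rank condition at the nonzero eigenvalues is the exact limit of the guarantee of stationary perfect $\eps$-equilibria. For general weakly continuous kernels, even a constant two-step kernel does not guarantee a stationary $\eps$-equilibrium at a single initial state. Neither obstruction occurs for zero-sum games or teams, whose optimality operators are contractions on $C_b(\sX)$.

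Our necessity proof concerns equilibria valid at all initial states, and it uses the freedom to choose $h$. When all uncontrollable eigenvalues lie in the closed unit disc, its costs need not be uniformly continuous. We do not know whether the rank condition remains necessary in that case for uniformly continuous data.

\end{document}
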